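# Decomposable Submodular Function Minimization with Õ(k) Total Variation Calls per Summand for k-Sparse Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a sum of $r$ submodular functions on $n$ elements, each accessed through its own oracle. The constrained total variation method of Sesh Kumar, Bach and Pock reaches error $\eta$ in $O(\Delta\sqrt n/\eta)$ iterations, where $\Delta$ measures the diameters of the base polytopes. For summands of unrestricted support, the best published bounds that are logarithmic in $1/\eta$ use order $n$ calls per summand.

We replace $n$ by the size of the solution. Suppose we are given $k$ such that some minimizer has at most $k$ elements, or differs from a given set in at most $k$ elements. Our randomized algorithm then reaches error $\eta$, with probability at least $2/3$, using either $\tilde O(k)$ total variation calls or $\tilde O(k^{3/2})$ discrete minimization calls per summand. The hidden factors are polylogarithmic in $n$, $r$ and $M/\eta$, where $M$ is a known bound on the total range of the summands. We also show that $\Omega(k/\log k)$ discrete calls per summand are necessary in the worst case.

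## 1 Introduction

Many energies in machine learning and computer vision are sums of submodular functions that are easy to minimize one at a time. This leads to the problem

$$\min_{A\subseteq V}\ F(A):=\sum_{i=1}^r F_i(A), \tag{1}$$

where $|V|=n\ge2$ and each $F_i$ is submodular with $F_i(\varnothing)=0$.

Sesh Kumar, Bach and Pock [1] solve (1) through a total variation problem constrained to a box $[-\varepsilon,\varepsilon]^n$. After $t$ accelerated iterations, one level set of their iterate has error

$$\eta_{\rm D}=O\Big(\frac{\Delta\sqrt n}{t}+\frac{\Delta^2}{\varepsilon t^2}\Big). \tag{2}$$

The resulting iteration count is polynomial in both $n$ and $1/\eta_{\rm D}$. Often the minimizer is small, or is close to the solution of a previous instance. Bound (2) does not benefit from this. Neither do the block-coordinate methods of [1], which can need $\Omega(n)$ iterations to find a minimizer with one element (Section 5).

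**Problem setting and approach.** Let $f_i$ be the Lovász extension of $F_i$, and write $y(A)=\sum_{j\in A}y_j$. We count calls to one of two standard oracles, each with input $y\in\mathbb R^n$:

$$\mathrm{SFMD}_i:\ \operatorname*{argmin}_{A\subseteq V}\ F_i(A)-y(A),\qquad\qquad \mathrm{TV}_i:\ \operatorname*{argmin}_{w\in\mathbb R^n}\ f_i(w)+\tfrac12\|w-y\|_2^2 .$$

The first returns only a set, with no dual certificate. The second is equivalent to projection onto the base polytope of $F_i$.

We are given a bound $M\ge\sum_i(\max F_i-\min F_i)$, an accuracy $\eta\in(0,M]$, a guess $A_0\subseteq V$ and an integer $k\in[1,n]$. We assume:

> **(H)** Some set $A^\natural$ satisfies $F(A^\natural)\le\min F+\eta$ and $|A^\natural\triangle A_0|\le k$.

Sparse minimizers correspond to $A_0=\varnothing$. Throughout, $\tilde O$ hides factors polylogarithmic in $n$, $r$ and $M/\eta$.

The factor $n$ in the known linear rates arises because correcting a dual vector may require moving mass along paths of length $n$. We fix, or *pin*, a random fraction $p\approx1/k$ of the variables to their labels in $A_0$. With constant probability all the pins are correct. A pinned variable absorbs any amount of mass, so mass travels only about $1/p$ steps. We then halve the dual gap in $\tilde O(k)$ iterations, add new pins, and repeat.

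**Related work.** Jegelka, Bach and Sra [5] cast (1) as a best approximation problem. Linear convergence was established in [6, 7]. Ene, Nguyen and Végh [8] sharpened the accelerated bound to $\tilde O(n)$ TV calls per summand. Their Lemma 4.1, which bounds a dual correction using augmenting paths of length at most $n$, is the closest precursor of our Proposition 4. Better bounds are known when the summands have small supports [9, 10, 11], but these remain at least linear in $n$ for full supports.

With value oracles, a general submodular function can be minimized using $O(n^2\log n)$ evaluations [12]. For $k$-sparse minimizers, the bounds of [13, 14] are polynomial in $M/\eta$. Graur, Jiang and Sidford [15] obtain high accuracy with $\tilde O(n\,\mathrm{poly}(k))$ evaluations, or in $\tilde O(k^7)$ rounds with $\tilde O(n^2k^7)$ evaluations. Warm starts have been analyzed in terms of the $\ell_\infty$ error of a primal prediction [16] and the error of a predicted flow [17].

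We borrow several ideas:

- Sending flow to random vertices, which probably lie outside a small cut, comes from local algorithms for graph connectivity [18, 19].
- Our inner solver adapts Sherman's area-convex version [20] of dual extrapolation [21]. Its update is a discrete gradient in the sense of [22].
- Computing quantized total variation by bisection goes back to [23, 24].

**Contributions.** Under (H), Theorem 1 finds a set of error less than $2\eta$, with probability at least $2/3$, using either

$$\tilde O(k)\ \text{ calls to each }\mathrm{TV}_i\qquad\text{or}\qquad \tilde O(k^{3/2})\ \text{ calls to each }\mathrm{SFMD}_i .$$

For integer-valued $F$, the choice $\eta=1/2$ gives an exact minimizer. To our knowledge, these are the first bounds for general summands that are polylogarithmic in both $n$ and $M/\eta$ when $k$ is small. The first improves on [8] by a factor $n/k$, up to logarithms. It gives no gain when $k$ is of order $n$.

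The main new ingredient is a proximity bound for sums of submodular polyhedra under random pinning (Propositions 4 and 5). Proposition 6 gives a lower bound of $\Omega(kr/\log k)$ on the total number of discrete calls.

## 2 Review of Submodular Analysis

The facts below can be found in [2, 3, 4]. Let $G$ be submodular on $V$ with $G(\varnothing)=0$.

**Lovász extension.** If $w_{j_1}\ge\dots\ge w_{j_n}$, the extension of $G$ is

$$g(w)=\sum_{l=1}^n w_{j_l}\big[G(\{j_1,\dots,j_l\})-G(\{j_1,\dots,j_{l-1}\})\big].$$

It is convex, and it is linear on the vectors sorted by a common ordering. Its minimum over $[0,1]^n$ is $\min G$. If $w$ minimizes $g(w)+\frac12\|w-y\|_2^2$, then $\{w\ge0\}$ minimizes $G-y$.

**Polyhedra.** The submodular polyhedron and the base polytope are

$$P(G)=\{s:\ s(A)\le G(A)\ \ \forall A\subseteq V\},\qquad B(G)=\{s\in P(G):\ s(V)=G(V)\}.$$

The function $g$ is the support function of $B(G)$. Every $s\in B(G)$ has $\|s\|_\infty\le\max G-\min G$. We also use three properties of $P(G)$.

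- **(P1)** Lowering coordinates preserves membership in $P(G)$. For $s\in P(G)$, the *tight* sets, those with $s(A)=G(A)$, are closed under union.
- **(P2)** $P(\sum_iG_i)=\sum_iP(G_i)$.
- **(P3)** For every $y\in\mathbb R^n$ there is $s\in P(G)$ with $s\le y$ and $\|y-s\|_1=\max_A\,(y(A)-G(A))$.

**Exchanges.** We need the following form of the classical exchange property.

**Lemma 1.** *Let $s,s'\in P(G)$ with $s'_j>s_j$. There is a vector $y$ such that $s+y\in P(G)$ and*

$$y_j=s'_j-s_j,\qquad -(s_l-s'_l)_+\le y_l\le0\ \ (l\ne j),\qquad y(V)\ge0 .$$

**Proof.** Define $z^-\le z^+$ by $z^-_j=z^+_j=s'_j$ and, for $l\neq j$, by $z^-_l=\min(s_l,s'_l)$ and $z^+_l=s_l$. Since $z^-\le s'$, we have $z^-\in P(G)$.

Let $z$ maximize $z(V)$ over the points of $P(G)$ between $z^-$ and $z^+$. Every $l$ with $z_l<z_l^+$ lies in a tight set. The union $S$ of all tight sets is tight, so

$$z(V)=G(S)+z^+(V\setminus S)\ge s(V).$$

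Take $y=z-s$. ∎

## 3 Constrained Total Variation with Random Pinning

We first solve a quantized total variation problem for one summand. We then define a dual problem for the sum and give a solver for it. The full algorithm alternates this solver with pinning.

### 3.1 Single submodular function

We drop the index $i$. Given $t\ge0$, $y\in\mathbb R^n$, weights $m_j>0$ and an integer $L\ge1$, consider

$$\min_{x\in\{0,1/L,\dots,1\}^n}\ t f(x)-y^\top x+\frac12\sum_j m_jx_j^2 . \tag{3}$$

**Proposition 1.** *Problem (3) can be solved with $L$ calls to $\mathrm{SFMD}$, or with $\lceil\log_2(L+1)\rceil$ calls to $\mathrm{TV}$. Its value exceeds the minimum of the same objective over $[0,1]^n$ by at most $\sum_jm_j/(8L^2)$.*

**Proof.** *Approximation.* Let $x$ be a minimizer over $[0,1]^n$. Put $\tilde x_j=\lfloor Lx_j+\alpha\rfloor/L$, with a single $\alpha$ uniform in $[0,1)$. Then $\mathbb E\tilde x=x$, and each coordinate has variance at most $1/(4L^2)$. An ordering that sorts $x$ also sorts $\tilde x$, so $\mathbb Ef(\tilde x)=f(x)$. Taking the expectation of the objective gives the bound.

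*Discrete calls.* No oracle is needed if $t=0$, so let $t>0$. With $A^l=\{x\ge l/L\}$, the objective in (3) equals $\frac1L\sum_{l=1}^LH_l(A^l)$, where

$$H_l(A)=tF(A)-y(A)+\frac{2l-1}{2L}\,m(A).$$

Suppose $A$ minimizes $H_l$ and $A'$ minimizes $H_{l'}$, with $l<l'$. Add the inequalities $H_l(A)\le H_l(A\cup A')$ and $H_{l'}(A')\le H_{l'}(A\cap A')$. Submodularity gives $m(A'\setminus A)\le0$, so $A'\subseteq A$. Thus separately computed minimizers of $H_1,\dots,H_L$ are nested and solve (3).

*TV calls.* Set $A^0=V$ and $A^{L+1}=\varnothing$. In each round, compute $A^l$ at the middle index of every interval of unknown indices. This takes $\lceil\log_2(L+1)\rceil$ rounds.

By nesting, a round has the following form. We have a chain $\varnothing=C_0\subset\dots\subset C_q=V$, with blocks $V_a=C_a\setminus C_{a-1}$, and a vector $y'$. For every $a$ we must minimize $F^a(Y)-y'(Y)$ over $Y\subseteq V_a$, where

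$$F^a(Y)=F(C_{a-1}\cup Y)-F(C_{a-1}).$$

Choose $\rho>2(\|y'\|_\infty+M)$ and set $o_j=-\rho a$ for $j\in V_a$. Let $w$ be the output of $\mathrm{TV}$ on $y'+o$. Optimality gives $y'+o-w\in B(F)$, so $\|w-o\|_\infty<\rho/2$. Hence every entry of $w$ on $V_a$ exceeds every entry on $V_{a+1}$.

Near $w$, the function $f$ is therefore the sum of the extensions $f^a$ of the $F^a$. By convexity, $w$ minimizes $\sum_af^a+\frac12\|\cdot-y'-o\|_2^2$ globally. Translating a block by a constant changes $f^a$ by a constant. So $(w-o)|_{V_a}$ solves the TV problem of $F^a$ with input $y'|_{V_a}$, and $\{w\ge o\}\cap V_a$ minimizes $F^a-y'$. One call thus completes the round. ∎

### 3.2 Sum of submodular functions

We perturb $F$ slightly, so that its minimizer is close to $A_0$ and is stable. Set

$$\lambda=\frac{\eta}{2k},\qquad \mu=\frac{\lambda}{40n},\qquad c_j=\begin{cases}\beta+\lambda&j\notin A_0,\\ \beta-\lambda&j\in A_0,\end{cases}$$

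where $\beta$ is uniform in $[0,\lambda/2]$. Let $A^\circ$ minimize $F+c$, and let $Z=A^\circ\triangle A_0$. These two sets are used only in the analysis.

**Proposition 2.** *Under (H), $F(A^\circ)\le\min F+\frac74\eta$ and $|Z|\le7k$. Moreover, with probability at least $9/10$, every $Y\subseteq V$ satisfies*

$$(F+c)(A^\circ\cup Y)+(F+c)(A^\circ\setminus Y)-2(F+c)(A^\circ)\ \ge\ \mu|Y| . \tag{4}$$

**Proof.** We have $c(A)-c(A_0)=\sum_{j\in A\triangle A_0}|c_j|$ and $\lambda/2\le|c_j|\le3\lambda/2$. Comparing $A^\circ$ with $A^\natural$ gives

$$F(A^\circ)+\tfrac\lambda2|Z|\le F(A^\natural)+\tfrac{3\lambda}2k\le\min F+\tfrac74\eta .$$

This proves the first two claims.

As a function of $\beta\in\mathbb R$, $\min(F+c)$ is concave and piecewise affine, with slopes in $\{0,\dots,n\}$. It has at most $n$ breakpoints. The probability that one lies within $\mu$ of the chosen $\beta$ is at most $4n\mu/\lambda=1/10$.

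If none does, then $A^\circ$ minimizes $(F+c)(A)+\alpha|A|$ for every $|\alpha|\le\mu$. Compare it with $A^\circ\cup Y$ for $\alpha=-\mu$ and with $A^\circ\setminus Y$ for $\alpha=\mu$. Adding the two inequalities gives (4). ∎

For a set $R\subseteq V$ of pins, let

$$W_R=\{w\in[0,1]^n:\ w_j=(1_{A_0})_j\ \text{ for } j\in R\},\qquad \psi_j(w_j)=c_jw_j+\mu\,|w_j-\tfrac12| .$$

We consider the problem of minimizing $\sum_if_i(w)+\sum_j\psi_j(w_j)$ over $W_R$. The kink at $1/2$ will let us read $A^\circ$ off a dual vector. For $u=(u_1,\dots,u_r)\in\mathbb R^{r\times n}$ and $v=\sum_iu_i$, the dual objective is

$$D_R(u)=\sum_{i=1}^r\min_{A\subseteq V}(F_i-u_i)(A)+\min_{w\in W_R}\sum_j\big(\psi_j(w_j)+v_jw_j\big).$$

We write $\|u\|_1=\sum_{i,j}|u_{ij}|$, $w^\circ=1_{A^\circ}$ and $\sigma_j=1-2w_j^\circ\in\{-1,1\}$.

Suppose the pins are correct, meaning $R\cap Z=\varnothing$. Then

$$\operatorname{gap}_R(u):=F(A^\circ)+\sum_j\psi_j(w_j^\circ)-D_R(u)=\sum_{i=1}^rg_i+\sum_{j\notin R}h_j, \tag{5}$$

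with the nonnegative terms

$$g_i=(F_i-u_i)(A^\circ)-\min(F_i-u_i),\qquad h_j=\psi_j(w^\circ_j)+v_jw_j^\circ-\min_{\alpha\in[0,1]}\big(\psi_j(\alpha)+v_j\alpha\big).$$

Taking $\alpha=1/2$ gives the first statement below. The second holds because, under its condition, the function being minimized is monotone with its minimum at $w_j^\circ$.

$$h_j\ge\tfrac12\big(\mu-\sigma_j(c_j+v_j)\big)_+,\qquad\qquad \sigma_j(c_j+v_j)\ge\mu\ \Longrightarrow\ h_j=0. \tag{6}$$

### 3.3 An optimization algorithm for all $r$

Pinning will control the $\ell_1$ distance to a dual solution. We therefore need a solver whose rate depends on that distance. Following [20], we let the weights of the quadratic terms adapt. We give a full proof, since we need composite terms and the inexact subproblems (3).

Fix a starting point $u$, a pin set $R$, a radius $K>0$ and a number of iterations $T$. Set

$$\tau=\tfrac1{12},\qquad L=\lceil\sqrt{2T}\rceil,\qquad m(\xi)=\frac K{nr}\cosh\xi .$$

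Let $z=(x_1,\dots,x_r,w)$ range over $\mathcal Z=([0,1]^n)^r\times W_R$. For each pair $e=(i,j)$, put

$$d_e(z)=x_{ij}-w_j\in[-1,1],\qquad \varphi_e(z)=2-\tfrac12(x_{ij}^2+w_j^2)\in[1,2].$$

With $\Lambda(z)=\sum_if_i(x_i)+\sum_j\psi_j(w_j)-\langle u,d(z)\rangle$, we have

$$D_R(u+\delta)=\min_{z\in\mathcal Z}\ \Lambda(z)-\langle\delta,d(z)\rangle . \tag{7}$$

For a state $\omega=(U,X)\in(\mathbb R^{r\times n})^2$, define

$$\Psi_t(\omega;z)=\langle U,d(z)\rangle-t\Lambda(z)+\sum_em(X_e)\varphi_e(z),\qquad E_t(\omega)=\max_{z\in\mathcal Z}\Psi_t(\omega;z).$$

Let $z_t(\omega)$ maximize $\Psi_t(\omega;\cdot)$ with each $x_i$ restricted to the grid of (3). This separates into one instance of (3) per summand and one explicit scalar problem per coordinate of $w$. By Proposition 1,

$$\Psi_t(\omega;z_t(\omega))\ge E_t(\omega)-\frac1{8L^2}\sum_em(X_e). \tag{8}$$

Define the update $\Phi(\omega;z)=(U^{\rm new},X^{\rm new})$ by

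$$X_e^{\rm new}=X_e+\tau d_e(z),\qquad U_e^{\rm new}=U_e-\varphi_e(z)\int_0^\tau m'\big(X_e+\alpha d_e(z)\big)\,d\alpha .$$

The integral, multiplied by $d_e(z)$, equals $m(X_e^{\rm new})-m(X_e)$. Hence

$$\Psi_t(\Phi(\omega;z);z)=\Psi_t(\omega;z). \tag{9}$$

> **Algorithm 1** (input $u,R,K,T$)
>
> 1. Set $\omega_0=(0,0)$.
> 2. For $t=0,\dots,T-1$, compute
> $$\omega'_t=\Phi(\omega_t;z_t(\omega_t)),\qquad z'_t=z_{t+1}(\omega'_t),\qquad \omega_{t+1}=\Phi(\omega_t;z'_t).$$
> 3. Return $\hat u=u+U_T/T$, where $\omega_t=(U_t,X_t)$.

**Proposition 3.** *If $D_R$ has a maximizer $u+\delta$ with $\|\delta\|_1\le K$, then*

$$\max D_R-D_R(\hat u)\le\frac{24K\log(48nr)}T .$$

**Proof.** Let $S_t=\sum_em(X_{t,e})$. We first prove that

$$E_{t+1}(\omega_{t+1})\le E_t(\omega_t)-\Lambda(z'_t)+\frac{S_t}{4T}. \tag{10}$$

*Strong concavity.* For $z,\tilde z\in\mathcal Z$ and $e=(i,j)$, let $\rho_e(z,\tilde z)=|x_{ij}-\tilde x_{ij}|+|w_j-\tilde w_j|$. Both $d_e$ and $\varphi_e$ are $1$-Lipschitz with respect to $\rho_e$. At the midpoint of $z$ and $\tilde z$, the function $\varphi_e$ exceeds the average of its endpoint values by at least $\rho_e^2/16$. Since $\Lambda$ is convex, every state $\omega=(U,X)$ and every $t\ge0$ satisfy

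$$\Psi_t(\omega;z)+\Psi_t(\omega;\tilde z)\le2E_t(\omega)-\frac18\sum_em(X_e)\rho_e(z,\tilde z)^2 . \tag{11}$$

*One iteration.* Fix $t$ and an arbitrary $\zeta\in\mathcal Z$. Write $\omega=\omega_t$, $\omega'=\omega_t'$, $\omega^+=\omega_{t+1}$ and $z'=z'_t$, and put

$$m_e=m(X_{t,e}),\qquad a_e=\rho_e(z_t(\omega),z'),\qquad b_e=\rho_e(z',\zeta).$$

Within distance $\tau$ of $X_{t,e}$ we have $m\ge e^{-\tau}m_e$, while $m$, $|m'|$ and $m''$ are at most $e^\tau m_e$.

By (9), $\Psi_{t+1}(\omega^+;z')=\Psi_t(\omega;z')-\Lambda(z')$. Applying (8) and (11) at $\omega$ gives

$$\Psi_{t+1}(\omega^+;z')\le E_t(\omega)-\Lambda(z')+\frac{S_t}{8L^2}-\frac18\sum_em_ea_e^2 . \tag{12}$$

Applying them at $\omega'$ gives

$$\Psi_{t+1}(\omega';\zeta)-\Psi_{t+1}(\omega';z')\le\frac{2e^\tau S_t}{8L^2}-\frac{e^{-\tau}}8\sum_em_eb_e^2 . \tag{13}$$

The integral in the definition of $\Phi$ has absolute value at most $\tau e^\tau m_e$. As a function of $d_e$, it is $\frac12\tau^2e^\tau m_e$-Lipschitz. Therefore

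$$|U_e^+-U_e'|\le\tau(1+\tau)e^\tau m_ea_e,\qquad |m(X_e^+)-m(X_e')|\le\tau e^\tau m_ea_e .$$

It follows that

$$\big[\Psi_{t+1}(\omega^+;\zeta)-\Psi_{t+1}(\omega^+;z')\big]-\big[\Psi_{t+1}(\omega';\zeta)-\Psi_{t+1}(\omega';z')\big]\le\tau(2+\tau)e^\tau\sum_em_ea_eb_e . \tag{14}$$

Add (12), (13) and (14). For $\tau=1/12$ we have $\tau(2+\tau)e^\tau<0.19<e^{-\tau}/4$, so the terms in $a_e$ and $b_e$ have a nonpositive sum. Also $(1+2e^\tau)/(8L^2)\le1/(4T)$. Maximizing over $\zeta$ proves (10).

*Summation.* Let $D^*=D_R(u+\delta)$. For $1\le t\le T$ we have three bounds:

- $E_0(\omega_0)\le2K$, because $\varphi_e\le2$.
- $E_t(\omega_t)\ge S_t-tD_R(u+U_t/t)$, by (7) and $\varphi_e\ge1$.
- $\sum_{l<t}\Lambda(z_l')\ge tD^*-12K\|X_t\|_\infty$, by (7) and $X_t=\tau\sum_{l<t}d(z_l')$.

Summing (10) therefore gives

$$t\big(D^*-D_R(u+U_t/t)\big)+S_t\le2K+12K\|X_t\|_\infty+\frac1{4T}\sum_{l<t}S_l .$$

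Since $\cosh\xi\ge e^{|\xi|}/2$ and $\log y\le y-1$,

$$\|X_t\|_\infty\le\log\frac{2nrS_t}K\le\log(48nr)+\frac{S_t}{24K}-1 .$$

With $\Xi=12K\log(48nr)$, we obtain

$$t\big(D^*-D_R(u+U_t/t)\big)+\frac{S_t}2\le\Xi+\frac1{4T}\sum_{l<t}S_l .$$

The first term is nonnegative, and $S_0=K\le4\Xi$. By induction, $S_t\le4\Xi$ and the right-hand side is at most $2\Xi$ for all $t\le T$. Taking $t=T$ proves the claim. ∎

### 3.4 Restarts with random pins

> **Algorithm 2** (input $A_0,k,\eta,M$)
>
> 1. Draw $\beta$, and define $\lambda,\mu,c,\psi$ as in Section 3.2.
> 2. Set
> $$\gamma_0=M+2n\lambda,\qquad Q=\Big\lceil\log_2\frac{4\gamma_0}\mu\Big\rceil,\qquad p=\frac1{70kQ},$$
> $$\kappa=2+28k+\frac8p\big(1+\log(10Q)\big),\qquad T=\lceil48\kappa\log(48nr)\rceil .$$
> 3. Start from $u=0$ and $R=\varnothing$. For $q=0,\dots,Q-1$:
>    - Sample each element of $V$ independently with probability $p$, and add the sample to $R$.
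>    - Replace $u$ by the output of Algorithm 1 on $(u,\ R,\ \kappa\gamma_02^{-q},\ T)$.
> 4. Return $\hat A=(A_0\cap R)\cup\{j\notin R:\ c_j+\sum_iu_{ij}<0\}$.

Each phase draws new pins because the analysis needs pins that are independent of the current dual vector. Keeping the old pins preserves the progress already made.

## 4 Theoretical Analysis

We start with a statement about submodular polyhedra. Suppose a sum of feasible vectors falls short of a feasible target. Once the target is dropped on a random set of coordinates, the shortfall can be repaired at a cost that does not depend on $n$ or $r$.

**Proposition 4.** *Let $G_1,\dots,G_r$ be submodular with $G_i(\varnothing)=0$. Let $s_i\in P(G_i)$ and $b\in P(\sum_iG_i)$, and put $\bar\nu=\|(b-\sum_is_i)_+\|_1$. Fix $Z\subseteq V$ and $p,\theta\in(0,1)$, and let $R'$ contain each element of $V\setminus Z$ independently with probability $p$.*

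*With probability at least $1-\theta$, there are $s_i'\in P(G_i)$ such that $\sum_is'_{ij}\ge b_j$ for all $j\notin R'$ and*

$$\sum_i\|s_i'-s_i\|_1\le2\bar\nu\Big(|Z|+\frac2p\Big(1+\log\frac1\theta\Big)\Big).$$

For cut functions one could decompose a flow into paths and stop each path at its first pin. For general submodular functions the exchanges share capacity, so such a truncation need not be feasible. We instead settle one coordinate at a time, and reveal whether it is pinned only after choosing it.

**Proof.** We may assume $\bar\nu>0$. We modify $s$ and $b$ while shrinking a set $I$ of active coordinates, initially $I=V$. Call $s^*=(s_1^*,\dots,s_r^*)$ a *completion* if

$$s_i^*\in P(G_i)\ \text{ for all } i,\qquad\sum_is_i^*\ge b,\qquad s^*_{ij}=s_{ij}\ \text{ for all } i \text{ and all } j\notin I .$$

We maintain that each $s_i\in P(G_i)$ and that a completion exists. Initially this holds by (P2).

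Let $\nu_j=(b_j-\sum_is_{ij})_+$ denote the current deficits. While $\nu\neq0$, we perform the following step.

*Choosing a coordinate.* Take a completion $s^*$ minimizing $\sum_i\|s_i^*-s_i\|_1$, and let

$$J=\{j:\ s^*_{ij}>s_{ij}\text{ for some }i\}\subseteq I .$$

This set is nonempty because $\nu\ne0$. For $j\in J$ we have $\sum_is^*_{ij}=b_j$. Otherwise we could slightly lower an entry $s^*_{ij}>s_{ij}$ and get a closer completion.

We claim that some $j\in J$ satisfies $s^*_{ij}\ge s_{ij}$ for all $i$. Suppose not. For each $j\in J$, choose $i(j)$ with $s^*_{i(j),j}<s_{i(j),j}$. Apply Lemma 1 at coordinate $j$, moving from $s^*_{i(j)}$ towards $s_{i(j)}$. Rescale the resulting vector to a vector $y^j$ with $y^j_j=1$.

The other nonzero entries of $y^j$ are negative and have total absolute value at most $1$. They occur only where $s^*_{i(j)}$ exceeds $s_{i(j)}$, hence in $J$. So the $y^j$ are the columns of $\mathrm{Id}-N$, for a nonnegative $J\times J$ matrix $N$ with column sums at most $1$.

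By the Perron–Frobenius theorem, there is a nonzero $\pi\ge0$ with $N\pi\le\pi$. Thus $\sum_j\pi_jy^j\ge0$. For small $\alpha>0$, the vectors

$$s_i^*+\alpha\sum_{j:\,i(j)=i}\pi_jy^j$$

lie in $P(G_i)$ by convexity, and they form a completion. Every entry that changes moves towards the corresponding entry of $s$, and at least one entry changes. This contradicts minimality and proves the claim.

Choose $j$ as in the claim, by a fixed rule. It satisfies $\sum_i(s^*_{ij}-s_{ij})=\nu_j>0$.

*Settling the coordinate.* Now reveal whether $j\in R'$, and remove $j$ from $I$.

- If $j\in R'$, lower $b_j$ to $\sum_is_{ij}$ and leave $s$ unchanged. Lowering each $s^*_{ij}$ to $s_{ij}$ gives a completion for the new data. The total deficit decreases by $\nu_j$.
- If $j\notin R'$, then for every $i$ with $s^*_{ij}>s_{ij}$, apply Lemma 1 at coordinate $j$ to move $s_i$ towards $s_i^*$. Only entries on which $s$ and $s^*$ differed are changed, and now $s_{ij}=s^*_{ij}$ for all $i$. So $s^*$ is still a completion. The deficit at $j$ vanishes, and the other entries of $s$ decrease by at most $\nu_j$ in total. Hence $s$ moves by at most $2\nu_j$ in $\ell_1$, and the total deficit does not increase.

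The process ends after at most $n$ steps, and $b$ has changed only on $R'$. We take the final $s$ as $s'$.

*Bounding the movement.* Let $j_l$ be the coordinate chosen at step $l$, and let $a_l\bar\nu$ be its deficit at that time. Then $a_l\in(0,1]$, and the total movement is at most $2\bar\nu\sum_la_l$. Each pinned coordinate removes its deficit from the total, so

$$\sum_la_l\,1_{\{j_l\in R'\}}\le1. \tag{15}$$

The $j_l$ are distinct. Both $j_l$ and $a_l$ are determined before the status of $j_l$ is revealed. If $j_l\notin Z$, then

$$\mathbb E\big[\exp(-a_l1_{\{j_l\in R'\}})\ \big|\ \text{past}\big]=1-p(1-e^{-a_l})\le e^{-pa_l/2}.$$

Consequently the running product of the factors $\exp\big(a_l(p/2-1_{\{j_l\in R'\}})\big)$, over the steps with $j_l\notin Z$, is a supermartingale starting at $1$. Together with (15), this gives

$$\mathbb E\exp\Big(\frac p2\sum_{l:\,j_l\notin Z}a_l\Big)\le e .$$

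By Markov's inequality, $\sum_{l:\,j_l\notin Z}a_l\le\frac2p(1+\log\frac1\theta)$ with probability at least $1-\theta$. The remaining steps contribute at most $|Z|$. ∎

We now turn this into an error bound for the dual problem.

**Proposition 5.** *Assume (4), and let $Z=A^\circ\triangle A_0$. Fix $u$ and $R$ with $R\cap Z=\varnothing$ and $\operatorname{gap}_R(u)\le\gamma$. Let $p$, $\theta$ and $R'$ be as in Proposition 4. With probability at least $1-\theta$, there is $u'$ with $\operatorname{gap}_{R\cup R'}(u')=0$ and*

$$\|u'-u\|_1\le\gamma\Big(2+4|Z|+\frac8p\Big(1+\log\frac1\theta\Big)\Big).$$

**Proof.** Define

$$G_i(Y)=F_i(A^\circ\cup Y)+F_i(A^\circ\setminus Y)-2F_i(A^\circ).$$

Each $G_i$ is submodular and vanishes at $\varnothing$. Let $\sigma u_i$ denote the coordinatewise product, and let $H_i=F_i-u_i$. Then

$$G_i(Y)-(\sigma u_i)(Y)=H_i(A^\circ\cup Y)+H_i(A^\circ\setminus Y)-2H_i(A^\circ). \tag{16}$$

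We draw two consequences from (16).

First, its right-hand side is at least $-2g_i$. By (P3), there is $s_i\in P(G_i)$ with $\|\sigma u_i-s_i\|_1\le2g_i$.

Second, by submodularity, its right-hand side is at most $H_i(A^\circ\triangle Y)-H_i(A^\circ)$. So, for any dual vector,

$$\sigma u_i\in P(G_i)\quad\Longrightarrow\quad g_i=0. \tag{17}$$

Set $b_j=\mu-\sigma_jc_j$. Inequality (4) says exactly that $b\in P(\sum_iG_i)$. For $j\in R$, replace $b_j$ by $\min(b_j,\sum_is_{ij})$. This preserves membership by (P1). By (5) and (6),

$$\Big\|\Big(b-\sum_is_i\Big)_+\Big\|_1\le\sum_{j\notin R}\big(\mu-\sigma_j(c_j+v_j)\big)_++2\sum_ig_i\le2\gamma .$$

Apply Proposition 4, and put $u_i'=\sigma s_i'$. At $u'$, all the $g_i$ vanish by (17), and $h_j=0$ for $j\notin R\cup R'$ by (6). Hence $\operatorname{gap}_{R\cup R'}(u')=0$. Finally,

$$\|u'-u\|_1\le2\sum_ig_i+\sum_i\|s_i'-s_i\|_1,$$

with $g_i$ evaluated at $u$. This gives the stated bound. ∎

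**Theorem 1.** *Assume (H). With probability at least $2/3$, Algorithm 2 returns a set $\hat A$ with*

$$F(\hat A)\le\min F+\tfrac74\eta .$$

*It performs $QT$ iterations, where*

$$Q=O\Big(\log\frac{nM}\eta\Big),\qquad T=O\big(k\,Q\log Q\,\log(nr)\big).$$

*It can be implemented with either of the following:*

1. *$O(QT\log T)=\tilde O(k)$ calls to each $\mathrm{TV}_i$;*
2. *$O(QT^{3/2})=\tilde O(k^{3/2})$ calls to each $\mathrm{SFMD}_i$.*

**Proof.** By Proposition 2, inequality (4) holds with probability at least $9/10$. Fix such a $\beta$. Since $|Z|\le7k$, the probability that one of the $Q$ samples meets $Z$ is at most $7kQp=1/10$. Condition on the event that none does. The samples are then independent, each distributed as $R'$ in Proposition 4.

At $u=0$ we have $\sum_ig_i\le M$ and $h_j\le|c_j|+\mu/2\le2\lambda$. So the initial gap is at most $\gamma_0$.

Suppose phase $q$ starts with gap at most $\gamma=\gamma_02^{-q}$. Its sample is independent of the current $u$ and $R$. Apply Proposition 5 with $\theta=1/(10Q)$. Except with probability $\theta$, the enlarged pin set admits a vector of gap zero within $\ell_1$ distance $\kappa\gamma$ of $u$. By (5), this vector maximizes the dual objective. Proposition 3 then shows that the phase ends with gap at most

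$$\frac{24\kappa\gamma\log(48nr)}T\le\frac\gamma2 .$$

Hence, with overall probability at least $(9/10)^3>2/3$, the final gap is at most $\gamma_02^{-Q}\le\mu/4$. By (5) and (6), every $j\notin R$ then satisfies $\sigma_j(c_j+v_j)\ge\mu/2>0$. So step 4 labels every unpinned element as $A^\circ$ does. It does the same for the pinned elements, because $R\cap Z=\varnothing$. Thus $\hat A=A^\circ$, and Proposition 2 gives the error bound.

For the counts, note that

$$\frac{4\gamma_0}\mu=\frac{320nkM}\eta+320n^2\le\frac{640n^2M}\eta,\qquad \kappa=O(kQ\log Q).$$

Each iteration solves two instances of (3) per summand, with $L=\lceil\sqrt{2T}\rceil$. Proposition 1 gives both oracle bounds. ∎

**Exact minimization and higher confidence.** Suppose $F$ is integer-valued and some minimizer is within Hamming distance $k$ of $A_0$. Taking $M\ge1$ and $\eta=1/2$, a successful run returns an exact minimizer. Keeping the best of $O(\log(1/\xi))$ independent runs, by evaluating $F$ on their outputs, reduces the failure probability to $\xi$.

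**Unknown $k$.** Run the algorithm for $k=1,2,4,\dots$, capped at $n$, and keep the best set. Let $k^*$ be the smallest value for which (H) holds. The guarantee of Theorem 1 is reached after $\tilde O(k^*)$ TV calls per summand. The algorithm does not certify when this has happened.

## 5 Hard Instances

**Block-coordinate ascent does not adapt to sparsity.** Let $V=\{0,1,\dots,2m\}$, and let $\mathrm{cut}$ be the cut function of the path $1,2,\dots,2m$. Define

$$F(A)=-1_{\{0\in A\}}-2\,|A\cap[1,m]|+3\,|A\cap[m+1,2m]|+(2m+1)\,\mathrm{cut}(A).$$

Then $F(\{0\})=-1$, and every other set has nonnegative value. Put the modular terms and the edges $\{1,2\},\{3,4\},\dots$ in $F_1$, and put the remaining edges in $F_2$.

Run the plain or accelerated block-coordinate method of [1] from zero, with any fixed $\varepsilon$. A proximal step couples only the two ends of an edge. The edge has no effect when both ends have the same input and the same modular term. By induction, after $q$ proximal steps the coordinates $1,\dots,m-q$ have evolved as isolated elements.

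During the first $m-1$ steps, once $F_1$ has been processed, the primal iterate therefore satisfies

$$w_1=\min(2,\varepsilon)\ge\min(1,\varepsilon)=w_0 .$$

So $\{0\}$ is not a suplevel set, and the error remains $1$ for $\Omega(n)$ iterations. On this instance $k=1$ and $M=O(n^2)$, so Algorithm 2 needs only polylogarithmically many calls.

**A lower bound for discrete oracles.** We use the set disjointness theorem [25, 26]. Two players hold strings in $\{0,1\}^n$ that have a common $1$ in at most one position. Deciding whether such a position exists, with public randomness and error at most $1/3$, requires $\Omega(n)$ bits of communication.

**Proposition 6.** *Let $k\ge2$ and let $r$ be even. There is a family of integer-valued instances with $n=kr/2$ and $M=O(rk^2)$, each having a minimizer of at most $k$ elements, for which the following holds under a fixed tie-breaking rule for the oracles.*

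*Suppose a randomized algorithm uses only evaluations of the $F_i$ and calls to the $\mathrm{SFMD}_i$, and returns a minimizer with probability at least $2/3$ on every instance of the family. Then it makes $\Omega(kr/\log k)$ calls in expectation on some instance for which $\varnothing$ is a minimizer.*

**Proof.** For $A\subseteq\{1,\dots,k\}$, let

$$C(A)=\sum_{j\in A}j-\frac{|A|(|A|+1)}2 .$$

This function is zero on the prefixes $\{1,\dots,l\}$, $0\le l\le k$, and is at least $1$ elsewhere. For distinct $j,j'\notin A$,

$$C(A\cup\{j\})+C(A\cup\{j'\})-C(A)-C(A\cup\{j,j'\})=1 .$$

For $a\in\{0,1\}^k$, let $F_a$ equal $1-2a_l$ on the nonempty prefix of length $l$, and equal $4C$ on all other sets. Since $|F_a-4C|\le1$, the function $F_a$ is submodular.

Split $V$ into $r/2$ blocks of size $k$, and split the two players' strings accordingly. On each block, each player's substring defines one summand of this form. If the strings are disjoint, then $F\ge0$ and $\varnothing$ is a minimizer. If they share one position, then $\min F=-2$, attained by a prefix of one block.

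For any query, $\mathrm{SFMD}_i$ can answer on its block with either a prefix or the first best non-prefix set in a fixed order. The latter does not depend on the string. Neither does the answer outside the block. So the owner of $F_i$ can communicate the answer with $O(\log k)$ bits. An evaluation costs one bit.

Suppose the algorithm makes at most $q$ calls in expectation on every disjoint instance. The players simulate it for up to $3q$ calls. They declare an intersection if it has not stopped, or if its output has negative value. The latter takes $O(\log n)$ bits to check.

The error is at most $1/3$ on disjoint inputs by Markov's inequality, and at most $1/3$ on intersecting inputs by correctness. The protocol uses $O(q\log k+\log n)$ bits, so $q=\Omega(n/\log k)$. ∎

Taking $r=2$ and $k=n$ shows that, with discrete oracles, a bound on $k$ is needed in order to stop early. An algorithm that is correct on all instances needs $\Omega(n/\log n)$ calls even on some instances where $\varnothing$ is optimal.

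## 6 Conclusion

Given a guess within Hamming distance $k$ of a near-minimizer, random pinning solves decomposable submodular minimization to high accuracy with $\tilde O(k)$ total variation calls per summand. The algorithm is Monte Carlo and returns no optimality certificate, and we have not evaluated it experimentally. For discrete oracles, a gap remains between $\Omega(k/\log k)$ and $\tilde O(k^{3/2})$ calls per summand. For total variation oracles, we do not claim that the linear dependence on $k$ is optimal.
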